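# Learning-Augmented $k$-means in Time Independent of the Data Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In the learning-augmented $k$-means problem, $m$ points in $\mathbb R^d$ come with predicted cluster labels of error rate $\alpha$. Huang et al. (2025) achieve a ratio of about $1+5\alpha$ in time linear in $m$, for $\alpha<1/2$. We study what is possible when the running time may not depend on $m$. Our main algorithm has expected ratio $1+1.62\alpha$ for small $\alpha$ and runs in time $k^2d\cdot\mathrm{poly}(1/\alpha)$. It lets the clusters adjust their centers to one another by no-regret learning. We show that no algorithm reading $o(m)$ points reaches $1+1.44\alpha$. We also determine the time complexity of $(1+O(\alpha))$-approximation on large inputs: for $\alpha$ bounded away from $1/2$, it is $\Theta\big(kd(1/\alpha+\log k/\log(1/\alpha))\big)$. Finally, over the whole range $\alpha\in(0,1)$, the best ratio attainable in time independent of $m$ is $1+\Theta(\alpha/(1-\alpha))$. The algorithms need no assumption on cluster sizes or aspect ratio, and the lower bounds are unconditional.

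## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from a set $P\subset\mathbb R^d$ of $m$ points to their nearest centers. It is NP-hard to approximate within a factor of 1.07 (Cohen-Addad & Karthik, 2019). One way around this barrier is to use predicted labels. Gamlath et al. (2022) and Ergun et al. (2022) introduced models of this kind. We work in the model of Ergun et al., where every predicted cluster has precision and recall at least $1-\alpha$ with respect to an optimal cluster.

Ergun et al. (2022) obtained ratio $1+20\alpha$ for $\alpha<1/7$ and large clusters. Nguyen et al. (2023) removed the size condition and obtained about $1+5\alpha$ for $\alpha<1/2$ in time $O(md\log m)$. Huang et al. (2025) matched this ratio up to $\epsilon$ in time $O(\epsilon^{-1}md\log(kd))$. They also gave a faster algorithm with a larger ratio for $\alpha<1/3$ and bounded aspect ratio. Cheng et al. (2026) matched the ratio of Nguyen et al. up to $\epsilon$ in time $2^{O(1/\epsilon)}md\log k$.

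The closest precedent for a running time independent of $m$ is the sampled variant in Ergun et al. (2022). It computes its centers from $O(\alpha^{-1}\log k)$ points per label, with ratio $1+20\alpha$ and restrictions of the above kind. That paper also proves a conditional lower bound on the number of label queries. It was left open which ratio, which range of $\alpha$, and which exact running time are possible without reading the data.

### 1.1 Our Contribution

Our first algorithm, Trim-and-Halve, improves the main theorem of Huang et al. (2025) in both ratio and time. It estimates each center by the classical trimmed mean of a sample (see Lugosi & Mendelson, 2021). A union bound would require about $\alpha^{-1}\log k$ samples per cluster. We replace this product by a sum, by resampling only the clusters in which a mistake would be expensive. The halving schedule is borrowed from median elimination (Even-Dar et al., 2006). For fixed $\epsilon$, the running time is optimal up to a constant factor.

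Our main algorithm, Anchored-Learning, lowers the coefficient of $\alpha$ further, to the golden ratio $\varphi\approx1.618$. The earlier algorithms process each predicted cluster in isolation. In ours, a cluster may hand a point to another cluster and pay the expected cost of serving it there. Each cluster learns a distribution over centers against these prices. Summing the regret bounds gives the guarantee, in the style of smoothness arguments for games (Roughgarden, 2015). We prove that the coefficient cannot be lowered to 1.44 without reading a linear number of points.

Our third algorithm, Sample-and-Solve, handles error rates up to 1, with a ratio that is optimal up to a constant factor among algorithms reading $o(m)$ points.

Table 1 compares the results. There and below, for $\alpha<1/2$,
$$\gamma=\frac{\alpha}{1-2\alpha},\qquad \lambda=\frac{1+\sqrt{1+4(1-2\alpha)^2}}{2(1-\alpha)}\,\gamma=\varphi\alpha+O(\alpha^2).$$
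We always have $\gamma\le\lambda<2\gamma$. At $\alpha=0.1$, the ratio of Huang et al. is about 1.67, while $1+\lambda\approx1.20$.

**Table 1: Learning-augmented $k$-means algorithms**

| Method | Ratio | Error range | Time |
|---|---|---|---|
| Ergun et al. (2022), large clusters | $1+20\alpha$ | $(\frac{10\log m}{\sqrt m},\frac17)$ | $\tilde O(kd/\alpha)$ for the centers (implicit) |
| Nguyen et al. (2023) | $1+\frac{5-2\alpha}{1-\alpha}\gamma$ | $[0,\frac12)$ | $O(md\log m)$ |
| Huang et al. (2025), Fast-Sampling | $1+\frac{5-2\alpha+\epsilon}{1-\alpha}\gamma$ | $[0,\frac12)$ | $O(\epsilon^{-1}md\log(kd))$ |
| Huang et al. (2025), Fast-Estimation | about $1+14\alpha$ | $(0,\frac13-\epsilon)$ | $O(md)+\tilde O(\epsilon^{-5}kd/\alpha)$ |
| Cheng et al. (2026) | $1+\frac{5-2\alpha+\epsilon}{1-\alpha}\gamma$ | $[0,\frac12)$ | $2^{O(1/\epsilon)}md\log k$ |
| **Theorem 1** | $1+(2+\epsilon)\gamma$ | $(0,\frac12-\epsilon]$ | $O\big(\epsilon^{-6}kd(\frac1\alpha+\frac{\log k}{\log(1/\alpha)})\big)$ |
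| **Theorem 2** | $1+(1+\epsilon)\lambda$, expected | $(0,\frac12-\epsilon]$ | $\alpha^{-O(1/\epsilon)}k^2d$ |
| **Theorem 3** | $O(\frac1{1-\alpha})$ | $[0,1)$ | $\mathrm{poly}(k)\,d/(1-\alpha)$ |

## 2 Preliminaries

Point sets may contain repeated points. Let $\delta(p,C)=\min_{c\in C}\|p-c\|$ and $\delta^2(X,C)=\sum_{p\in X}\delta^2(p,C)$. We write $\overline X$ for the mean of $X$, and $\mathrm{var}(X)=\delta^2(X,\overline X)/|X|$. For real $x$, let $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

**Learning-Augmented $k$-means Problem.** Let $P_1^*,\dots,P_k^*$ be an optimal clustering of $P$, with centers $C^*=\{c_1^*,\dots,c_k^*\}$, cluster costs $\mathrm{OPT}_i$, and total cost $\mathrm{OPT}$. The input is $\alpha$ and a partition of $P$ into nonempty sets $P_1,\dots,P_k$ such that $Q_i=P_i\cap P_i^*$ satisfies
$$|Q_i|\ge(1-\alpha)\max\{|P_i|,|P_i^*|\}.$$
The output is a set of $k$ centers.

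Each $P_i$ is stored as an array of known length $m_i$. A uniform point of $P_i$ can thus be selected in constant time, as Huang et al. (2025) also assume. A *probe* reads one coordinate of one point, and arithmetic has unit cost.

Let $H_i=P_i^*\setminus P_i$ be the set of false negatives, and let $\beta=\alpha/(1-\alpha)$, so that $|H_i|\le\beta|Q_i|$. Given centers $z_1,\dots,z_k$, define
$$W_i=\delta^2(Q_i,\overline{Q_i}),\qquad D_i=|Q_i|\,\|z_i-\overline{Q_i}\|^2,\qquad W=\sum_iW_i,\qquad D=\sum_iD_i.$$
Note that $W\le\mathrm{OPT}$.

**Lemma 1** (folklore; see Nguyen et al., 2023) *For a finite set $X\subset\mathbb R^d$, a point $c$, and a nonempty $I\subseteq X$,*
$$\delta^2(X,c)=\delta^2(X,\overline X)+|X|\,\|c-\overline X\|^2,\qquad \|\overline I-\overline X\|^2\le\frac{|X\setminus I|}{|I|}\,\mathrm{var}(X).$$

A sampling algorithm may never see $H_i$, because these points can lie inside a much larger predicted cluster. The next lemma bounds their cost regardless. All proofs are in the Appendix.

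**Lemma 2** *For every $\omega>\beta$ and $z\in\mathbb R^d$,*
$$\delta^2(H_i,z)\le\frac{\omega(1+\beta)}{\omega-\beta}(\mathrm{OPT}_i-W_i)+\omega|Q_i|\,\|z-\overline{Q_i}\|^2 .$$

## 3 The Trim-and-Halve Algorithm

Let $S$ consist of $s$ points, and let $t<s/2$ be a nonnegative integer. In each coordinate, delete the $t$ smallest and the $t$ largest values. Define $\mathrm{Trim}_t(S)=(z,v)$, where $z$ is the vector of means of the remaining values and $v$ is the sum of their $d$ variances. This takes time $O(sd)$ by linear selection (Blum et al., 1973).

The number $v$ bounds the damage caused by a sample with too many false positives. Algorithm 1 therefore accepts the estimates for which $m_iv_i$ is small, and recomputes the others from larger samples.

---
**Algorithm 1** Trim-and-Halve

**Input:** $P_1,\dots,P_k$, $\epsilon>0$, and $0<\alpha\le1/2-\epsilon$.

**Output:** Centers $z_1,\dots,z_k$.

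1. Set $\xi=c\epsilon^2$ for a small absolute constant $c$. Set $a=(1+\xi)\alpha$ and $A_0=[k]$.
2. For $r=0,1,\dots$, while $A_r\ne\emptyset$:
   - Set $s_r=\big\lceil\xi^{-3}(3/2)^r\big(\frac1\alpha+\frac{\ln k}{\ln(1/\alpha)}\big)\big\rceil$ and $t_r=\lfloor as_r\rfloor$.
   - For each $i\in A_r$, draw a fresh set $S_i$ of $s_r$ independent uniform points of $P_i$. Set $(z_i,v_i)=\mathrm{Trim}_{t_r}(S_i)$.
   - Obtain $A_{r+1}$ from $A_r$ by removing the $\lceil|A_r|/2\rceil$ indices with the smallest $m_iv_i$.
3. Return the last computed value of each $z_i$.
---

**Lemma 3** *Let $(z,v)=\mathrm{Trim}_t(S)$, $G\subseteq S$, and $b=|S\setminus G|$.*

*(a) If $b\le t$, then $\|z-\overline G\|^2\le\frac{t}{s-2t}\mathrm{var}(G)$ and $v\le\frac{s}{s-2t}\mathrm{var}(G)$.*

*(b) If $t<b\le s/4$, then $\|z-\overline G\|^2\le\frac{16b}{s}(v+\mathrm{var}(G))$.*

Some accepted samples may fall under part (b). We charge their error to the clusters that fall under part (a) and have larger $m_iv_i$.

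**Lemma 4** *With probability at least $0.999$, the output of Algorithm 1 satisfies $D\le(1+\epsilon/2)\gamma W$.*

Combining this with Lemma 2 gives our first result.

**Theorem 1** *For $0<\alpha\le1/2-\epsilon$, a $(1+(2+\epsilon)\gamma)$-approximate solution can be computed with probability at least $0.999$ in time*
$$O\Big(d\cdot\min\Big\{m,\ \epsilon^{-6}k\Big(\frac1\alpha+\frac{\log k}{\log(1/\alpha)}\Big)\Big\}\Big).$$

## 4 The Anchored-Learning Algorithm

Algorithm 2 uses the centers $z_i$ of Algorithm 1 as anchors and moves each by a random offset $u$. A nonzero offset can reduce the cost of $P_i$, because the points that the center moves away from may be served by other clusters. The unseen points $H_i$ are affected only through the first two moments of the offset. The loss function charges for exactly these moments.

With $x=1-2\alpha$ and $S=\sqrt{1+4x^2}$, let $\omega=(x+S)/(1+x)$. Then $1\le\omega\le2$. Substituting $\beta=\frac{1-x}{1+x}$ and $\gamma=\frac{1-x}{2x}$ gives
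$$(\beta+\omega)\gamma=\lambda,\qquad\frac{\omega(1+\beta)}{\omega-\beta}=1+\lambda.\tag{1}$$
The remaining parameters are
$$\zeta=\frac{\epsilon\alpha}{100},\quad N=\lceil1/\zeta\rceil,\quad L=\lceil6\alpha N\rceil,\quad\eta=\frac{\zeta\beta\alpha^L}{64},\quad T=\Big\lceil\frac1{\eta\zeta}\Big\rceil.$$

---
**Algorithm 2** Anchored-Learning

**Input:** $P_1,\dots,P_k$, $\epsilon>0$, and $0<\alpha\le1/2-\epsilon$.

**Output:** A set $C$ of $k$ centers.

1. Compute $z_1,\dots,z_k$ by Algorithm 1.
2. For each $i$, draw independent uniform points $p_1,\dots,p_N\in P_i$. Let $K_i$ be the set of nonzero vectors $\frac1N\sum_{r\in J}(p_r-z_i)$ with $J\subseteq[N]$ and $|J|\ge N-L$.
3. Let $\mathcal X_i=\{x\in\mathbb R_{\ge0}^{K_i}:\sum_ux_u/\|u\|\le1\}$, and initialize $x_i=0$.
4. For rounds $\tau=1,\dots,T$, perform each of the following steps for all $i$:
   - Let $w_i$ be the distribution that gives each $u\in K_i$ probability $x_{i,u}/\|u\|$ and gives $u=0$ the rest. Let $\mu_i=\mathbb E_{w_i}u$ and $\nu_i=\mathbb E_{w_i}\|u\|^2$.
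   - Draw a fresh uniform $p\in P_i$ and compute its price, with $\min\emptyset=\infty$:
   $$\pi_i(p)=\min_{j\ne i}\big(\|p-z_j-\mu_j\|^2+\nu_j-\|\mu_j\|^2\big).$$
   - For $u\in K_i\cup\{0\}$, define
   $$\ell_i(u)=\min\{\|p-z_i-u\|^2,\pi_i(p)\}+(\beta+\zeta)\|u\|^2+2\omega\langle u,\mu_i\rangle.$$
   - Let $g_u=(\ell_i(u)-\ell_i(0))/\|u\|$ for $u\in K_i$. Replace $x_i$ by the Euclidean projection of $x_i-\eta g$ onto $\mathcal X_i$.
5. Choose a uniform round $\tau$. Draw $u_i\sim w_i$ independently from the distributions of that round, and return $C=\{z_i+u_i:i\in[k]\}$.
---

For the analysis, fix the anchors. Expectations are over steps 2–5, and quantities that vary with the round refer to the round chosen in step 5. Define
$$e_i=\overline{Q_i}-z_i,\qquad q_i=\frac{|Q_i|}{m_i},\qquad V_i=\delta^2(Q_i,z_i)=W_i+D_i,\qquad\Delta_i=\zeta V_i+2^{-L}D_i.$$

Enumerating subsets of a sample, as in step 2, goes back to Inaba et al. (1994) and Kumar et al. (2010). Here it supplies an offset close to $q_ie_i$.

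**Lemma 5** *We have $|K_i|\le\alpha^{-L}$. There is an offset $u^*\in K_i\cup\{0\}$, determined by the sample in step 2, such that*

*(a) $m_i\mathbb E\|u^*\|^2\le V_i$;*

*(b) $m_i\mathbb E\|u^*-q_ie_i\|^2\le\Delta_i$;*

*(c) $\mathbb E[\delta^2(Q_i,z_i+u^*)+\beta m_i\|u^*\|^2]\le W_i+\beta D_i+2\Delta_i$.*

The update in step 4 is online gradient descent (Zinkevich, 2003). Its usual analysis does not suffice, since false positives can make some offsets arbitrarily long. As in multi-scale online learning (Bubeck et al., 2017), we need a bound that depends only on the length of the comparator.

**Lemma 6** *Suppose that the update in step 4 is run on a set $K$ with losses satisfying*
$$\beta\|u\|^2-b_\tau\|u\|\le\ell^\tau(u)-\ell^\tau(0)\le3\|u\|^2+b_\tau\|u\|\qquad(u\in K),$$
*where $b_\tau\ge0$. Then every $u^*\in K\cup\{0\}$ satisfies*
$$\sum_\tau\big(\mathbb E_{u\sim w^\tau}\ell^\tau(u)-\ell^\tau(u^*)\big)\le\frac{\|u^*\|^2}{2\eta}+\frac{2\eta|K|}{\beta}\sum_\tau b_\tau^2 .$$

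Let $\Pi_i=\sum_{p\in P_i\setminus Q_i}\pi_i(p)$ be the total price of the false positives of cluster $i$. The regret bound compares this cluster with one that serves $Q_i$ itself and pays $\Pi_i$.

**Lemma 7** *For every $i$,*
$$\mathbb E\,\delta^2(P_i,C)\le W_i+\beta D_i+9\Delta_i+\mathbb E\Big[(1+\zeta)\Pi_i+2\omega|Q_i|\langle e_i,\mu_i\rangle-(\beta+\zeta)m_i\nu_i-\big(\tfrac32\omega-\zeta\big)m_i\|\mu_i\|^2\Big].$$

Every false positive is a false negative of another cluster, so Lemma 2 bounds the sum of the prices.

**Lemma 8** *In every round,*
$$\begin{aligned}(1+\zeta)\sum_i\Pi_i\le{}&(1+\zeta)(1+\lambda)(\mathrm{OPT}-W)+(\omega+4\zeta)D\\&+\sum_i\Big[-2\omega|Q_i|\langle e_i,\mu_i\rangle+(\beta+\zeta)m_i\nu_i+(\omega+4\zeta)m_i\|\mu_i\|^2\Big].\end{aligned}$$

When the two lemmas are combined, the terms involving $\mu_i$ and $\nu_i$ cancel or are nonpositive. This gives our main result.

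**Theorem 2** *For $0<\alpha\le1/2-\epsilon$, Algorithm 2 runs in time $\alpha^{-O(1/\epsilon)}k^2d$. With probability at least $0.999$ over step 1, the expected cost of its output over the remaining steps is at most $(1+(1+\epsilon)\lambda)\mathrm{OPT}$.*

Taking $\epsilon=10^{-3}$ gives $1+1.62\alpha$ for all sufficiently small $\alpha$. Since the cost is never below $\mathrm{OPT}$, Markov's inequality also gives ratio $1+(1+\epsilon)^2\lambda$ with probability $\Omega(\epsilon)$.

## 5 The Sample-and-Solve Algorithm

For $\alpha\ge1/2$, a predicted cluster no longer identifies one optimal cluster. However, sampling from every label still hits every optimal cluster. This is enough to obtain a multiplicative guarantee from the standard approach of clustering a sample (see Czumaj & Sohler, 2007).

We use $k$-means++ with local search (Lattanzi & Sohler, 2019). On $n$ points it runs in time $nd\cdot\mathrm{poly}(k)$ and has expected ratio at most an absolute constant $\rho_0$. Repeated points are handled through their multiplicities, so $n$ counts distinct points.

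---
**Algorithm 3** Sample-and-Solve

**Input:** $P_1,\dots,P_k$ and $0\le\alpha<1$.

**Output:** A set $C$ of $k$ centers.

1. Draw $s=\lceil8\ln(20k)/(1-\alpha)\rceil$ independent uniform points from each $P_i$, and give each of them multiplicity $m_i$.
2. Return the centers found by the algorithm of Lattanzi and Sohler on this multiset.
---

**Theorem 3** *For every $\alpha\in[0,1)$, Algorithm 3 returns an $O(1/(1-\alpha))$-approximate solution with probability at least $0.9$, in time $\mathrm{poly}(k)\,d/(1-\alpha)$.*

Using Theorem 1 for $\alpha\le1/4$ and Theorem 3 otherwise gives ratio $1+O(\alpha/(1-\alpha))$ for all $\alpha\in(0,1)$.

## 6 Lower Bounds

The bounds in this section hold for adaptive randomized algorithms, on worst-case inputs with $m$ sufficiently large. The first two lemmas account for the two terms in Theorem 1. Lemma 9 uses Assouad's method (see Tsybakov, 2009), and Lemma 10 resembles lower bounds for noisy queries (Feige et al., 1994).

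**Lemma 9** *For $0<\rho\le1/200$, finding a $(1+\rho)$-approximation with probability $2/3$ requires $\Omega(kd/\rho)$ probes, even if all labels are correct.*

**Lemma 10** *For $0<\alpha\le1/2$ and $k$ above an absolute constant, achieving any fixed finite ratio with probability $2/3$ requires $\Omega(kd\log k/\log(1/\alpha))$ probes.*

**Theorem 4** *Fix $C_0>0$. For $0<\alpha\le1/2$, finding a $(1+C_0\alpha)$-approximation with probability $2/3$ requires time $\Omega\big(kd(1/\alpha+\log k/\log(1/\alpha))\big)$.*

The limits on the ratio come from hiding false negatives in one very large predicted cluster.

**Theorem 5** *Consider an algorithm that makes $o(m)$ probes for every fixed $k$, $d$ and $\alpha$.*

*(a) For any $\alpha\in(0,1)$, it cannot guarantee a ratio below $1/(1-\alpha)$ with probability $2/3$.*

*(b) For sufficiently small $\alpha>0$, it cannot guarantee ratio $1+1.49\alpha$ with probability $2/3$.*

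*(c) For sufficiently small $\alpha>0$, it cannot guarantee expected ratio $1+1.44\alpha$, even conditionally on an event of probability at least $0.999$.*

## 7 Conclusion

We determined the time needed for a $(1+O(\alpha))$-approximation, and the order of the best loss attainable without reading the data for every $\alpha<1$. The leading constant of that loss remains open. It lies between 1.44 and 1.62 in expectation, and between 1.49 and 2 with probability $2/3$. These limits do not apply to algorithms that read the whole input. It is also open whether Theorem 2 can be achieved in time near-linear in $k$.

## References

- M. Blum, R. Floyd, V. Pratt, R. Rivest, R. Tarjan. Time bounds for selection. *JCSS*, 1973.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.
- K. Cheng, S. Song, G. Mo, H. Ding. Sample-and-Search: An effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721, 2026.
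- V. Cohen-Addad, Karthik C. S. Inapproximability of clustering in $L_p$ metrics. *FOCS*, 2019.
- A. Czumaj, C. Sohler. Sublinear-time approximation algorithms for clustering via random sampling. *Random Structures & Algorithms*, 2007.
- J. Ergun, Z. Feng, S. Silwal, D. Woodruff, S. Zhou. Learning-augmented $k$-means clustering. *ICLR*, 2022.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- B. Gamlath, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Approximate cluster recovery from noisy labels. *COLT*, 2022.
- J. Huang, Q. Feng, Z. Huang, Z. Zhang, J. Xu, J. Wang. New algorithms for the learning-augmented $k$-means problem. *ICLR*, 2025.
- M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
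- A. Kumar, Y. Sabharwal, S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *JACM*, 2010.
- S. Lattanzi, C. Sohler. A better $k$-means++ algorithm via local search. *ICML*, 2019.
- G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.
- T. Nguyen, A. Chaturvedi, H. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. *ICLR*, 2023.
- T. Roughgarden. Intrinsic robustness of the price of anarchy. *JACM*, 2015.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Appendix

### A.1 Missing Proofs in Sections 2 and 3

**Proof of Lemma 2.** Drop the index $i$. The claim is trivial if $H$ is empty, so let $h=|H|/|Q|\in(0,\beta]$. Lemma 1 gives
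$$\mathrm{OPT}_i-W_i=\delta^2(H,\overline H)+\frac{|H|}{1+h}\|\overline H-\overline Q\|^2.$$
By Cauchy–Schwarz,
$$\|\overline H-z\|^2\le\frac{\omega}{\omega-h}\|\overline H-\overline Q\|^2+\frac\omega h\|\overline Q-z\|^2.$$
Substitute this into $\delta^2(H,z)=\delta^2(H,\overline H)+|H|\,\|\overline H-z\|^2$, and use $1\le\frac{\omega(1+h)}{\omega-h}\le\frac{\omega(1+\beta)}{\omega-\beta}$. $\square$

**Proof of Lemma 3.** All bounds add over coordinates, so let $d=1$. Sort $S$ as $x_1\le\dots\le x_s$ and $G$ as $g_1\le\dots\le g_n$, where $n=s-b$. Let $U=\{x_{t+1},\dots,x_{s-t}\}$.

(a) For $t<r\le s-t$ we have $g_{r-b}\le x_r\le g_r$. Hence $z$ is at most the mean of $g_{t+1},\dots,g_{s-t}$, which is at most the mean of $g_{t+1},\dots,g_n$. Lemma 1 gives
$$(z-\overline G)_+^2\le\frac t{n-t}\mathrm{var}(G)\le\frac t{s-2t}\mathrm{var}(G).$$
The other direction is symmetric. Moreover, $(x_r-\overline G)^2\le(g_r-\overline G)_+^2+(g_{r-b}-\overline G)_-^2$. Summing over $r$ gives $(s-2t)v\le\delta^2(U,\overline G)\le n\,\mathrm{var}(G)$.

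(b) Let $I=U\cap G$. Then $|I|\ge s-2t-b\ge s/4$, $|U\setminus I|\le b$, and $|G\setminus I|\le2b$. By Lemma 1, $(z-\overline I)^2\le\frac{4b}sv$ and $(\overline G-\overline I)^2\le\frac{8b}s\mathrm{var}(G)$. Twice the sum of these bounds is at least $(z-\overline G)^2$. $\square$

**Proof of Lemma 4.** Let $\gamma_a=a/(1-2a)$. Since $1-2\alpha\ge2\epsilon$, we have $a<1/2$ and $\gamma_a\le(1+2c\epsilon)\gamma$. Let $\theta_r=1/(\xi^2\alpha s_r)$, so that $\theta_r\le\xi(2/3)^r$.

*Step 1: truncation.* Let $\sigma_i^2=\mathrm{var}(Q_i)$ and
$$R_i=\{p\in Q_i:\|p-\overline{Q_i}\|^2\le2\sigma_i^2/(\xi\alpha)\}.$$
By Markov's inequality, $|Q_i\setminus R_i|\le\xi\alpha|Q_i|/2$. Lemma 1 then gives $\|\overline{R_i}-\overline{Q_i}\|^2\le\xi\alpha\sigma_i^2$. A uniform point of $P_i$ misses $R_i$ with probability at most $(1+\xi/2)\alpha$.

*Step 2: bad samples.* Consider round $r$, condition on the earlier rounds, and write $s=s_r$. For $i\in A_r$, let $G_i$ consist of the sampled points in $R_i$, and let $b_i=s-|G_i|$. Call the sample *bad* if $b_i>t_r$. Put $B_i=b_i/s$ for a bad sample and $B_i=0$ otherwise.

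The variable $y=(b_i-\mathbb Eb_i)/s$ has $\mathbb Ey^2\le2\alpha/s$. On a bad sample, $y\ge\xi\alpha/2$, and therefore $B_i\le2\alpha+2y^2/(\xi\alpha)$. Thus
$$\Pr[\text{bad}]\le8\theta_r,\qquad\mathbb EB_i\le20\alpha\theta_r.\tag{2}$$

Define an event $\mathcal E$ according to the size of $\alpha$.

- If $\alpha>1/200$, it says that no sample is bad. By Hoeffding's inequality, a given sample is bad with probability at most $e^{-s\xi^2\alpha^2/2}$.
- If $\alpha\le1/200$, it says that every sample has $b_i\le s/4$, and that in each round at most a quarter of the samples are bad. A given sample violates the first condition with probability at most $(4e(1+\xi/2)\alpha)^{s/4}\le\alpha^{s/8}$. By (2) and Markov's inequality, round $r$ violates the second with probability at most $32\theta_r$.

In both cases the bound for one sample is $\exp(-\Omega(\xi^{-1}(3/2)^r(1+\ln k)))$. A union bound gives $\Pr[\mathcal E]\ge0.9995$ when $c$ is small.

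*Step 3: sampling errors.* If $b_i\le s/2$, define
$$X_i=\|\overline{G_i}-\overline{R_i}\|,\qquad M_i=\frac{\delta^2(G_i,\overline{Q_i})}{|G_i|}\ge\mathrm{var}(G_i),\qquad Y_i=(\sqrt{M_i}-\sigma_i)_+.$$
Otherwise set all three to zero. They also vanish if $\sigma_i=0$.

Given all the counts $b_j$ of the round, $G_i$ is an independent uniform sample from $R_i$. The average of $\|p-\overline{Q_i}\|^2$ over $R_i$ is at most $\sigma_i^2$, and its maximum is at most $2\sigma_i^2/(\xi\alpha)$. So, conditionally on the counts,
$$\mathbb EM_i\le\sigma_i^2,\qquad\mathbb EX_i^2\le\frac{2\sigma_i^2}s\le2\alpha\theta_r\sigma_i^2,\qquad\mathbb EY_i^2\le\frac{\mathrm{Var}(M_i)}{4\sigma_i^2}\le\frac{\sigma_i^2}{\xi\alpha s}\le\theta_r\sigma_i^2.\tag{3}$$

*Step 4: charging.* Assume $\mathcal E$, and let $i$ be removed in round $r$. By Lemma 3 and the triangle inequality,
$$\|z_i-\overline{Q_i}\|\le(\sqrt{\gamma_a}+\sqrt{\xi\alpha})\sigma_i+X_i+\sqrt{\gamma_a}\,Y_i+4\sqrt{B_i(v_i+M_i)}.\tag{4}$$
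Suppose that $B_i>0$, so that $\alpha\le1/200$. More than $|A_r|/2$ indices $j\in A_r$ have $m_jv_j\ge m_iv_i$. At least $|A_r|/4$ of them have samples that are not bad, and these satisfy $v_j\le2M_j$ by Lemma 3(a). Hence
$$m_iv_i\le\frac8{|A_r|}\sum_{j\in A_r}m_jM_j.\tag{5}$$

Define, with each term evaluated in its own round,
$$\Xi=\sum_r\sum_{i\in A_r}\Big[m_i(X_i^2+\gamma_aY_i^2+B_iM_i)+\frac{8B_i}{|A_r|}\sum_{j\in A_r}m_jM_j\Big].$$
Since $\sum_im_i\sigma_i^2\le2W$, (2) and (3) give $\mathbb E\Xi=O(\gamma W\sum_r\theta_r)=O(\xi\gamma W)$. By Markov's inequality, $\Xi=O(\xi\gamma W)$ with probability at least $0.9995$. On this event and $\mathcal E$, (4), (5) and Minkowski's inequality give
$$\sqrt D\le(\sqrt{\gamma_a}+\sqrt{\xi\alpha})\sqrt W+O(\sqrt\Xi)\le(1+O(\sqrt c\,\epsilon))\sqrt{\gamma W}.$$
Choosing $c$ small proves the lemma. $\square$

**Proof of Theorem 1.** Apply Lemma 2 with $\omega=1$, and note that $\frac{1+\beta}{1-\beta}=1+2\gamma$. Then
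$$\sum_i\delta^2(P_i^*,z_i)\le(W+D)+(1+2\gamma)(\mathrm{OPT}-W)+D.$$
By Lemma 4, this is at most $(1+(2+\epsilon)\gamma)\mathrm{OPT}$. Since $|A_r|\le k2^{-r}$, the running time is $O(d\sum_r|A_r|s_r)=O(kds_0)$.

If $m<ks_0$, compute instead $\mathrm{Trim}_t(P_i)$ with $t=\lfloor\alpha m_i\rfloor$ for each $i$, in total time $O(md)$. Lemma 3(a) with $G=Q_i$ gives $D\le\gamma W$, so the same cost bound holds. $\square$

### A.2 Missing Proofs in Section 4

**Proof of Lemma 5.** If $L\le N$, then $|K_i|\le(eN/L)^L\le\alpha^{-L}$. Otherwise $|K_i|\le2^N\le\alpha^{-L}$.

Let $\tilde u=\frac1N\sum_r\mathbf 1[p_r\in Q_i](p_r-z_i)$. This is an average of $N$ independent vectors with mean $q_ie_i$ and second moment $V_i/m_i$. Hence
$$m_i\mathbb E\|\tilde u\|^2\le V_i,\qquad m_i\mathbb E\|\tilde u-q_ie_i\|^2\le\zeta V_i.$$
Set $u^*=\tilde u$ if at most $L$ sampled points lie outside $Q_i$, and $u^*=0$ otherwise. Since $L\ge6\alpha N$, the Chernoff bound shows that the second case has probability at most $2^{-L}$. Parts (a) and (b) follow, because $m_i\|q_ie_i\|^2=q_iD_i$.

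For (c), let
$$f(u)=\delta^2(Q_i,z_i+u)+\beta m_i\|u\|^2=W_i+|Q_i|\,\|u-e_i\|^2+\beta m_i\|u\|^2.$$
Splitting $\tilde u$ into its mean and its fluctuation gives
$$\mathbb Ef(\tilde u)\le W_i+\big((1-q_i)^2+\beta q_i\big)D_i+2\zeta V_i.$$
As $1-q_i\le\alpha\le\beta$, the coefficient of $D_i$ is at most $\beta$. Finally, $f\ge W_i$ and $f(0)=W_i+D_i$, so replacing $\tilde u$ by $u^*$ adds at most $2^{-L}D_i$. $\square$

**Proof of Lemma 6.** Let $x^*\in\mathcal X$ encode the point mass at $u^*$, so that $\|x^*\|=\|u^*\|$. Consider a round that moves $x$ to $x'$, and let $y=x-x'$. The regret of this round is $\langle g,x-x^*\rangle$. The optimality condition for the projection gives
$$\langle g,x-x^*\rangle\le\frac{\|x-x^*\|^2-\|x'-x^*\|^2}{2\eta}+\sum_u\Big(g_uy_u-\frac{y_u^2}{2\eta}\Big).$$
Summed over the rounds, the first term is at most $\|u^*\|^2/(2\eta)$.

Fix $u\in K$ and put $r=\|u\|$. By assumption, $\beta r-b_\tau\le g_u\le3r+b_\tau$. Therefore
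$$g_uy_u-\frac{y_u^2}{2\eta}\le3r(y_u)_++b_\tau|y_u|-\frac{y_u^2}{2\eta}\le3r(y_u)_++\frac{\eta b_\tau^2}2.$$
The coordinate $x_u$ starts at zero and stays nonnegative. Its total decrease $\sum_\tau(y_u)_+$ is thus at most its total increase $\sum_\tau(y_u)_-$.

Lowering a coordinate toward zero preserves membership in $\mathcal X$, so the projection satisfies $x'_u\le(x_u-\eta g_u)_+$. It follows that
$$3r(y_u)_-\le3\eta r(b_\tau-\beta r)_+\le\frac{3\eta b_\tau^2}{4\beta}.$$
Each $u$ therefore contributes at most $(\frac12+\frac3{4\beta})\eta\sum_\tau b_\tau^2\le\frac{2\eta}\beta\sum_\tau b_\tau^2$. $\square$

**Proof of Lemma 7.** The map $u\mapsto\min\{\|p-z_i-u\|,\sqrt{\pi_i(p)}\}$ is 1-Lipschitz and equals $\sqrt{\ell_i(0)}$ at zero. So Lemma 6 applies with $b_\tau=2\sqrt{\ell_i(0)}+2\omega\|\mu_i\|$, and $b_\tau^2\le32(\ell_i(0)+\|\mu_i\|^2)$. Take $u^*$ from Lemma 5. Dividing the regret bound by $T$ and substituting the parameters gives
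$$\mathbb E\big[\mathbb E_{u\sim w_i}\ell_i(u)\big]\le\mathbb E\ell_i(u^*)+\zeta\,\mathbb E\big[\|u^*\|^2+\ell_i(0)+\|\mu_i\|^2\big].\tag{6}$$
We multiply (6) by $m_i$ and bound its three parts. In each round, the fresh point $p$ is independent of $u^*$ and of all the current distributions $w_j$.

*The left side.* We have $\pi_i(p)=\min_{j\ne i}\mathbb E_{u_j\sim w_j}\|p-z_j-u_j\|^2$, and the offsets in step 5 are independent. Given the distributions and $u_i$, the expectation of $\delta^2(p,C)$ is therefore at most $\min\{\|p-z_i-u_i\|^2,\pi_i(p)\}$. So the left side is at least
$$\mathbb E\,\delta^2(P_i,C)+m_i\mathbb E\big[(\beta+\zeta)\nu_i+2\omega\|\mu_i\|^2\big].$$

*The comparator.* Bound the minimum in $\ell_i(u^*)$ by its first argument for $p\in Q_i$, and by its second otherwise. Also,
$$2\omega m_i\langle u^*,\mu_i\rangle\le2\omega|Q_i|\langle e_i,\mu_i\rangle+2\omega m_i\|u^*-q_ie_i\|^2+\tfrac\omega2m_i\|\mu_i\|^2.$$
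Lemma 5, together with $\omega\le2$ and $\zeta V_i\le\Delta_i$, gives
$$m_i\mathbb E\ell_i(u^*)\le W_i+\beta D_i+7\Delta_i+\mathbb E\big[\Pi_i+2\omega|Q_i|\langle e_i,\mu_i\rangle+\tfrac\omega2m_i\|\mu_i\|^2\big].$$

*The regret term.* In the same way, $m_i\mathbb E\ell_i(0)\le V_i+\mathbb E\Pi_i$. By Lemma 5(a), the last part of (6) contributes at most $2\Delta_i+\zeta\,\mathbb E[\Pi_i+m_i\|\mu_i\|^2]$.

Combining the three bounds proves the lemma. $\square$

**Proof of Lemma 8.** Each $p\in P_i\setminus Q_i$ lies in exactly one $H_j$, and $j\ne i$. Use this $j$ in the definition of $\pi_i(p)$. By $|H_j|\le\beta m_j$, Lemma 2 and (1),
$$\sum_i\Pi_i\le\sum_j\big[\delta^2(H_j,z_j+\mu_j)+\beta m_j\nu_j\big]\le(1+\lambda)(\mathrm{OPT}-W)+\sum_j\big[\omega|Q_j|\,\|\mu_j-e_j\|^2+\beta m_j\nu_j\big].$$
Multiply by $1+\zeta$. The lemma follows from $(1+\zeta)\beta\le\beta+\zeta$ and
$$(1+\zeta)\omega|Q_j|\,\|\mu_j-e_j\|^2\le\omega\big(D_j-2|Q_j|\langle e_j,\mu_j\rangle+m_j\|\mu_j\|^2\big)+4\zeta\big(D_j+m_j\|\mu_j\|^2\big).\qquad\square$$

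**Proof of Theorem 2.** Sum Lemma 7 over $i$ and apply Lemma 8. The terms with $\nu_i$ and $\langle e_i,\mu_i\rangle$ cancel. The coefficient of $m_i\|\mu_i\|^2$ is $5\zeta-\omega/2<0$. Using $\zeta D_i\le\Delta_i$, we obtain
$$\mathbb E\,\delta^2(P,C)\le W+(\beta+\omega)D+(1+\lambda)(\mathrm{OPT}-W)+\zeta(1+\lambda)\mathrm{OPT}+13\sum_i\Delta_i.$$
Assume the event of Lemma 4. By (1), $(\beta+\omega)D\le(1+\epsilon/2)\lambda W$. The first three terms thus total at most $(1+(1+\epsilon/2)\lambda)\mathrm{OPT}$.

For the last two terms, note that $D\le2\lambda\,\mathrm{OPT}$ and $2^{-L}\le1/L\le\epsilon/600$. Since $\alpha\le\min\{\lambda,1/2\}$, we also have $\zeta(1+2\lambda)\le\epsilon\lambda/50$. These terms therefore total at most
$$\Big(\frac{14}{50}+\frac{26}{600}\Big)\epsilon\lambda\,\mathrm{OPT}\le\frac{\epsilon\lambda}2\,\mathrm{OPT}.$$

For the running time, $L=O(1/\epsilon)$, so $N$, $|K_i|$ and $T$ are all $\alpha^{-O(1/\epsilon)}$. In each round, cluster $i$ computes one price in time $O(kd)$, and its moments and losses in time $O((|K_i|+1)d)$. The projection onto the weighted simplex $\mathcal X_i$ takes time $O(|K_i|\log|K_i|)$ by sorting. Steps 1 and 2 also fit within the stated bound. $\square$

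### A.3 Missing Proofs in Section 5

**Proof of Theorem 3.** Rescale the multiplicities to weights $m_i/s$. Let $Z^*$ and $Z$ be the weighted costs of $C^*$ and $C$ on the sample. Then $\mathbb EZ^*=\mathrm{OPT}$ and $\mathbb EZ\le\rho_0\mathrm{OPT}$. With probability at least $0.95$, we have $Z^*+Z\le20(1+\rho_0)\mathrm{OPT}$.

By the Chernoff bound and a union bound, with probability at least $0.95$, the samples from $Q_i$ have total weight at least $|Q_i|/2\ge(1-\alpha)|P_i^*|/2$ for every $i$. Each such sample $p$ satisfies $\delta^2(c_i^*,C)\le2\delta^2(p,C^*)+2\delta^2(p,C)$. Summing with weights and using Lemma 1,
$$\delta^2(P,C)\le\mathrm{OPT}+\sum_i|P_i^*|\,\delta^2(c_i^*,C)\le\mathrm{OPT}+\frac{4(Z^*+Z)}{1-\alpha}.\qquad\square$$

### A.4 Missing Proofs in Section 6

**Proof of Lemma 9.** Let $\theta^2=20\rho\le0.1$, and draw independent uniform signs $b_{ij}$ for $i\in[k]$ and $j\in[d]$. The cluster $P_i$ has $n$ points of the form $o_i+y$. The entries $y_j\in\{\pm1\}$ are independent with mean $\theta b_{ij}$. Place the $o_i$ so far apart that every 2-approximate solution serves each $P_i$ by its own center $c_i$. Then all labels are correct, and $\mathrm{OPT}\le nkd$.

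As $n\to\infty$, with probability $1-o(1)$, all empirical coordinate means are within $\theta/10$ of their expectations. Guess $b_{ij}$ to be the sign of $(c_i-o_i)_j$. By Lemma 1, each wrong guess adds at least $0.81n\theta^2$ to the cost. A $(1+\rho)$-approximation thus gets less than a tenth of the guesses wrong. The expected fraction of wrong guesses is at most $\frac23\cdot\frac1{10}+\frac13+o(1)\le0.41$.

Let $N_{ij}$ count the probes to coordinate $j$ in $P_i$. Let $\mathrm{TV}_{ij}$ be the total variation distance between the transcripts under $b_{ij}=1$ and $b_{ij}=-1$. The guess for $b_{ij}$ is wrong with probability at least $(1-\mathrm{TV}_{ij})/2$, so the average of $\mathrm{TV}_{ij}$ is at least $0.18$. Pinsker's inequality, together with convexity and the chain rule for relative entropy, gives $\mathrm{TV}_{ij}^2=O(\theta^2\mathbb EN_{ij})$. Hence $\sum_{i,j}\mathbb EN_{ij}=\Omega(kd/\theta^2)$. $\square$

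**Proof of Lemma 10.** Use $\kappa=\lfloor k/2\rfloor$ independent gadgets placed very far apart, and one isolated cluster if $k$ is odd. A gadget starts with two predicted clusters: $n$ copies of a point $o$, and $n$ copies of a point $o'$ at distance 1 from $o$.

With probability $1/2$ the gadget stays *plain*, and otherwise it is *marked*. To mark it, choose $j\in[d]$ and $t\in\{\Lambda,2\Lambda,\dots,100k\Lambda\}$ uniformly. Add $t$ to coordinate $j$ of all but $\lfloor\alpha n\rfloor$ uniformly chosen copies of $o'$. Here $n$ and $\Lambda$ are large.

A marked gadget needs at least two centers. With two, it groups the unmoved copies of $o'$ with $o$, at cost at most $n/3$. A plain gadget costs $0$ with two centers and $n/2$ with one. The optimum therefore uses two centers per gadget, and the labels have error rate at most $\alpha$. For large $\Lambda$, a solution with the required ratio must have a center at distance less than $\Lambda/2$ from every moved location.

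By averaging, it suffices to consider a deterministic algorithm. Let $h=\frac{\ln k}{2\ln(2/\alpha)}$, and suppose that it makes at most $\kappa dh/4$ probes. Call a gadget *silent* if it receives at most $dh$ probes and all answers agree with a plain gadget. With probability $1-o(1)$ as $k\to\infty$, at least $0.45\kappa$ gadgets are plain, and so at least $0.2\kappa$ are silent.

Given the transcript, the gadgets remain independent. Suppose that a silent gadget received $N_j$ probes in coordinate $j$. For large $n$, the likelihood of its answers when it is marked is at least
$$\frac1d\sum_j(\alpha/2)^{N_j}\ge(\alpha/2)^h=k^{-1/2},$$
by convexity. Its posterior probability of being marked is thus at least $k^{-1/2}/2$. With probability $1-o(1)$, some silent gadget is therefore marked. The value $t$ of the first such gadget is still uniform, so the $k$ output centers cover its moved location with probability at most $1/100$. The success probability is at most $0.01+o(1)$. $\square$

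**Proof of Theorem 4.** Writing the output takes time $\Omega(kd)$. This covers the first term when $C_0\alpha>1/200$, and the second when $k$ is bounded. The other cases are Lemmas 9 and 10. $\square$

**Proof of Theorem 5.** Each construction has two versions, indexed by a sign $s$. They differ only in a fixed number of *hidden* points, stored at uniformly random positions in an array with $M\to\infty$ other points. Run the algorithm on both versions with the same coins and positions. With probability $1-o(1)$ it probes no hidden point, and then its two outputs are equal. It suffices to show that no single output is good for both signs.

*Part (a).* On the line, let $P_1$ have $n$ points at $0$. Let $P_2$ have $M$ points at a distant location and $h=\lfloor\beta n\rfloor$ hidden points at $s$. The optimum groups the hidden points with $P_1$. The error rate is at most $\alpha$, and $\mathrm{OPT}=nh/(n+h)$.

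A solution of cost less than $h$ has one center near the distant location, and its other center $c$ satisfies $sc>0$. So every output has ratio at least $1+h/n$ for one of the signs. This tends to $1/(1-\alpha)$ as $n$ grows.

*The construction for (b) and (c).* Fix an integer $J$ and rationals $u\in(0,1)$ and $h>0$. Put $b=1-u^2$, $k=J+1$ and $d=2$. We choose $\sigma>0$ small, then $\alpha$ small, then $M$ large, and $o(1)$ refers to this order of limits. The final inequalities have slack, so we may take $\alpha$ rational and choose $n$ to make all counts integers.

For $j\le J+1$, let $o_j=(0,2\sigma j)$, $n_j=nu^{-2j}$ and $s_j=(-1)^js$. The predicted clusters are as follows.

- For $j\le J$, $P_j$ has $(1-2\alpha)n_j$ points at $o_j$. It also has two *pools* of $\alpha n_j$ points each, at $o_j+(\pm u^j,\sigma)$.
- $P_{J+1}$ has $M$ points at $o_{J+1}$. For every $j\le J$, it also has $b\alpha n_j$ hidden points at $o_j+(s_jhu^j,0)$.

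The pools of $P_j$ are equidistant from $o_j$ and $o_{j+1}$. The centers $o_1,\dots,o_{J+1}$ have cost $B=\alpha n\big(J(2+bh^2)+o(1)\big)$.

Call a solution *relevant* if its cost is at most $B$ for at least one sign. Such a solution has a center $c_j$ within distance $O(\sqrt\alpha)$ of each $o_j$. This center serves the points at $o_j$ and the hidden points of level $j$. Each pool of $P_j$ is served by $c_j$ or $c_{j+1}$.

Write $c_j=o_j+\alpha u^jx_j$, and let $y_j$ be the first coordinate of $x_j$. Expanding the squared distances gives
$$\frac{\mathrm{cost}_s-B}{\alpha^2n}=\sum_{j\le J}\big(\|x_j\|^2-2|y_j-uy_{j+1}|-2bhs_jy_j\big)+\frac M{n_{J+1}}\|x_{J+1}\|^2+O(\alpha\|x\|^2+\sigma\|x\|).$$
For a relevant solution, $x$ is therefore bounded and $x_{J+1}=o(1)$. For both signs, the right side is then $F_s(x)+o(1)$, where $F_s$ denotes the sum with $y_{J+1}=0$.

Let $a_1=1+bh$, and let $a_j=1+u+bh$ for $j\ge2$. Then
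$$F_s(x)\ge\sum_{j\le J}\big(\|x_j\|^2-2a_j|y_j|\big)\ge-\sum_{j\le J}a_j^2.$$
Since the signs $s_j$ alternate, equality holds throughout exactly when $x_j=(s_ja_j,0)$ for all $j$. Optimal solutions converge to this point, and
$$\mathrm{OPT}=B-\alpha^2n\Big(\sum_ja_j^2+o(1)\Big).$$
At this point $s_j(y_j-uy_{j+1})\ge1$. So optimal cluster $j$ keeps its pool on side $s_j$ and gives the other pool to cluster $j+1$. It loses $\alpha n_j$ points and gains at most $(u^2+b)\alpha n_j=\alpha n_j$. The last cluster changes by a vanishing fraction. Thus the labels have error rate at most $\alpha$.

*Part (b).* Take $J=1$, $h=2$ and $u=1/20$. Then $\max_sF_s(x)\ge y_1^2+2(bh-1)|y_1|\ge0$. Every output, relevant or not, thus costs at least $B-o(\alpha^2n)$ for one sign. For that sign its ratio is at least $1+(c_1-o(1))\alpha$, where
$$c_1=\frac{(1+2b)^2}{2+4b}=1.4975.$$

*Part (c).* Take $u=1/4$ and $h=12/5$, so that $bh=2.25$ and $bh^2=5.4$. The hidden terms cancel in the average over signs, so $\frac12(F_++F_-)\ge-J(1+u)^2$. For every output, relevant or not, the average of its two ratios is thus at least $1+(c_J-o(1))\alpha$, where
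$$c_J=\frac{\sum_ja_j^2-J(1+u)^2}{J(2+bh^2)}\ \longrightarrow\ \frac{3.5^2-1.25^2}{7.4}>1.444\qquad(J\to\infty).$$
Fix $J$ with $c_J>1.444$. Suppose that the guarantee held for each version conditionally on an event of probability at least $0.999$. With probability at least $0.998-o(1)$, both events occur and the two outputs agree. Ratios are never below 1. So for one sign and some placement of the hidden points, the conditional expected ratio is at least $1+(0.998\cdot1.444-o(1))\alpha>1+1.44\alpha$, a contradiction. $\square$
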